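# Sub-eigenvectors trade the index of Orbit Problem certificates for degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvector certificates for the Kannan-Lipton Orbit Problem have small degree, but they apply only after a number of unrollings, their index. This paper determines the cost in degree of removing the index. We fix a rational matrix $A$ and a rational initial vector, and work in the linear span of the orbit. We show that every rational target excluded by some inductive semialgebraic invariant is excluded by one inequality on a *sub-eigenvector*: a rational polynomial $p$ such that $\lambda p-p\circ A$ is a sum of squares for some $\lambda>0$. For such targets of bit size $h$, the worst-case degree is $\Theta(h^{1/r})$ if $A$ has an eigenvalue of modulus other than $0$ and $1$, where $r$ is the dimension of the Zariski closure of the orbit. Otherwise it is $2^{\Theta(h)}$ if a nonzero eigenvalue is repeated, and bounded if none is. The lower bounds hold for the sum of the degrees in any quantifier-free description of an inductive invariant over the reals.

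## 1 Introduction

A proof that a loop avoids a state often has two parts. The first iterations are executed one by one, and an inductive invariant covers all the others. Unrolling keeps the invariant simple, but a deductive verifier expects a single assertion that holds from the start. Two questions follow:

1. can the unrolled iterations be absorbed into an invariant of a fixed, simple shape?
2. by how much must the degree of the invariant grow?

**Certificates for the Orbit Problem.**

The Orbit Problem asks, for $A\in\mathcal M_d(\mathbb Q)$ and $X,Y\in\mathbb Q^d$, whether $A^nX=Y$ for some $n\in\mathbb N$. Kannan and Lipton solved it in polynomial time [11]. Fijalkow, Ohlmann, Ouaknine, Pouly and Worrell characterized the negative instances that have an inductive semialgebraic invariant, and gave succinct invariants of polynomial size [9, 10]. Their main construction adjoins an initial segment of the orbit to a stable set. De Oliveira, Prevosto, Habermehl and Bensalem [7] obtain certificate sets from left-eigenvectors of $A$ and of its *elevations* to higher degree. They record the length of the initial segment separately, as the *certificate index*.

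An eigenvector alone cannot do without the index. For $x\mapsto 2x$, $X=1$ and $Y=3$, the eigenvectors are the monomials, and a threshold condition on a monomial that holds at $2$ and $4$ also holds at $3$. We therefore weaken the equation $\lambda p-p\circ A=0$ and ask only that its left side be a sum of squares. Checking the resulting certificate still takes one polynomial identity and two evaluations.

| | **Hypothesis 1:** an eigenvalue of modulus $\neq 0,1$ | **Hypothesis 2:** otherwise, a repeated nonzero eigenvalue | **Hypothesis 3:** remaining case |
|---|---|---|---|
| [9, 10] | A certificate exists | A certificate exists | One exists iff $Y$ is outside the orbit closure |
| [7] | Small degree, index depending on $Y$ | Small degree, index depending on $Y$ | Index $0$ |
| Here: one sub-eigenvector, index $0$ | Degree $O(h^{1/r})$ | Degree $2^{O(h)}$ | Degree $O(1)$, if a certificate exists |
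| Here: any inductive certificate of index $N$ and degree $k$, worst case | $N+k^r=\Omega(h)$ | $N+k=2^{\Omega(h)}$ | |

■ **Table 1** Results for fixed $A$ and $X$, with $A$ restricted to the span of the orbit, and unreachable targets of bit size at most $h$. The Zariski closure of the orbit has dimension $r$.

Our results are summarized in Table 1. In the span of the orbit:

- one sub-eigenvector excludes every target that an inductive semialgebraic invariant can exclude;
- under Hypothesis 1, its degree is optimal in the worst case up to a constant factor, even against arbitrary Boolean combinations of inequalities and $o(h)$ unrollings;
- under Hypothesis 2, either the index or the degree must be exponential in the worst case;
- for integer systems with multiplicatively independent eigenvalues, the worst-case degree is $\Theta(h^{1/d})$ already for integer targets.

The inequality $p\circ A\leqslant\lambda p$ is not new. It is a discrete form of a barrier certificate [13] and a case of the Lyapunov invariants of [14]. Completeness results for sum-of-squares barriers typically rely on Putinar's theorem, hence on compact regions (see e.g. [19]). The results of [18] for unbounded domains concern the encoding of a barrier that is assumed to exist. O-minimal invariants [2] and strongest algebraic invariants [1] of linear loops have also been studied. To our knowledge, neither the completeness of one inequality for the Orbit Problem nor these degree bounds were known.

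## 2 Setting

We write $x_n=A^nX$. The *height* of $Y\in\mathbb Q^d$ is $h(Y)=\log\max(q,\|qY\|_\infty)$, where $q$ is the least common denominator of its entries. For fixed $d$, it measures the bit size up to constants. Throughout, $h\geqslant1$ is a bound on $h(Y)$. The constants $C,c>0$ and those implied by $O,\Omega,\Theta$ depend only on $A$ and $X$.

We use Liouville's inequality [17, §3.5]: a nonzero algebraic number of degree at most $d_0$ and logarithmic Weil height at most $\eta$ has modulus at least $e^{-d_0\eta}$.

▶ **Definition 1.** An *inductive certificate* is a pair $(N,P)$, with $P\subseteq\mathbb R^d$ semialgebraic, such that

- $x_n\neq Y$ for $n<N$;
- $x_N\in P$ and $AP\subseteq P$;
- $Y\notin P$.

Its *index* is $N$. Its *degree* is the least value of $\deg g_1+\dots+\deg g_l$ such that $P$ is a Boolean combination of sign conditions on real polynomials $g_1,\dots,g_l$. The target $Y$ is *certifiable* if it has an inductive certificate.

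**Remarks.** The condition $AP\subseteq P$ comes from [9] and is not part of the definition in [7]. Without it, the complement of $\{Y\}$ would always be a certificate of degree $2$. A certifiable target has a certificate of index $0$, obtained by adding $x_0,\dots,x_{N-1}$ to $P$. The degree refers to quantifier-free descriptions, so our lower bounds do not conflict with the succinct invariants of [10].

**Elevation.** As in [6, 7], $\Psi_k(v)$ is the vector of monomials of degree at most $k$ in $v$, and the matrix $\Psi_k(A)$ satisfies $\Psi_k(A)\Psi_k(v)=\Psi_k(Av)$. A polynomial of degree at most $k$ is a row vector, on which $\Psi_k(A)$ acts as the operator $Tp=p\circ A$.

If $\lambda$ is not an eigenvalue of $\Psi_k(A)$, we put $R_\lambda=(\lambda-T)^{-1}$ on these polynomials. It preserves rational coefficients when $\lambda\in\mathbb Q$. If $\lambda$ exceeds the spectral radius of $\Psi_k(A)$, then

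$$(R_\lambda\sigma)(v)=\sum_{n\geqslant0}\lambda^{-n-1}\sigma(A^nv).\tag{1}$$

▶ **Definition 2.** A polynomial $p\in\mathbb Q[v]$ is a *sub-eigenvector* of $A$ if $\lambda p-Tp$ is a sum of squares in $\mathbb Q[v]$ for some rational $\lambda>0$. It *separates $X$ from $Y$* if $p(X)\leqslant0\leqslant p(Y)$ and $p(X)\neq p(Y)$.

The sets $\{p\leqslant0\}$ and $\{p<0\}$ are then stable under $A$, and one of them is an inductive certificate of index $0$. Positive rationals are sums of rational squares, so we may use them freely as weights.

**The span of the orbit.** The span $V$ of the $x_n$ is stable and is defined by one quadratic equation. If $Y\notin V$, it is a certificate. If $Y\in V$, intersecting a certificate with $V$ gives one for $A|_V$ of no greater degree. Conversely, a certificate for $A|_V$ is one for $A$, with degree larger by at most $2$.

**From now on we therefore assume that $X$ is cyclic**, meaning that its orbit spans $\mathbb R^d$. Each eigenvalue then has a single Jordan block. The hypotheses of Table 1 refer to this situation.

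▶ **Definition 3.** Let $b$ be the rank of the multiplicative group generated by the nonzero eigenvalues of $A$. We set $r=b+1$ if one of them is repeated, and $r=b$ otherwise.

This is the standard formula for the dimension of the Zariski closure of the orbit. The proofs use only the formula.

## 3 Certificates by sub-eigenvectors

### 3.1 Certificates of index zero for the rational Orbit Problem

**Case 1: null eigenvalues and degenerate targets**

Let $\nu\geqslant0$ be the multiplicity of the eigenvalue $0$, let $V_1=A^\nu\mathbb R^d$, and let $A_1=A|_{V_1}$. Then $A_1$ is invertible, has the cyclic vector $x_\nu$, and has the same nonzero eigenvalues as $A$, with the same multiplicities. Passing to a rational basis of $V_1$ changes heights by $O(1)$.

▶ **Property 1.** Let $Y$ be unreachable.

1. If $Y\in V_1$, a sub-eigenvector of $A_1$ of degree $k$ separating $x_\nu$ from $Y$ yields a sub-eigenvector of $A$ of degree at most $k+2$ separating $X$ from $Y$.
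2. If $Y$ is not a cyclic vector of $A_1$, a sub-eigenvector of degree at most $2d+2$ separates $X$ from $Y$.

**Proof.** 1. Extend the given $p$ to $\mathbb R^d$ through the projection onto $V_1$ along $\ker A^\nu$. This projection commutes with $A$, so $\sigma=\lambda p-Tp$ is still a sum of squares.

The vectors $x_0,\dots,x_{d-1}$ form a basis, and the last $d-\nu$ of them span $V_1$. Hence there is a rational affine function $g$ equal to $1$ on $V_1$ and to $0$ at $x_0,\dots,x_{\nu-1}$. The polynomial $u=\sigma(g^2-1)$ vanishes on $V_1$, so $T^\nu u=0$. Put
$$p'=p+\sum_{j<\nu}\lambda^{-j-1}T^ju.$$
Then $\lambda p'-Tp'=\sigma+u=\sigma g^2$ and $p'(Y)=p(Y)$. By telescoping,
$$p'(X)=p(X)-\sum_{j<\nu}\lambda^{-j-1}\sigma(x_j)=\lambda^{-\nu}p(x_\nu).$$

2. Suppose first that $Y\notin V_1$. Some product $f$ of $\nu+1$ rational affine functions vanishes on $V_1$ and at $x_0,\dots,x_{\nu-1}$, but not at $Y$. For a large integer $\lambda$, formula (1) shows that $p=R_\lambda f^2$ satisfies $p(X)=0<p(Y)$.

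Suppose now that $Y\in V_1$ and that its orbit spans a proper subspace of $V_1$. This subspace is stable under $A_1^{-1}$. Let $f$ be a nonzero rational linear form on $V_1$ vanishing on it. For a small rational $\lambda>0$, we have on $V_1$
$$p=R_\lambda f^2=-\sum_{j\geqslant1}\lambda^{j-1}f^2\circ A_1^{-j}.$$
The vectors $A_1^{-j}x_\nu$ span $V_1$, so $p(x_\nu)<0=p(Y)$. We conclude by item 1. ◀

In Cases 2 to 4 we may thus assume that **$A$ is invertible and both $X$ and $Y$ are cyclic**. We write $y_n=A^nY$.

**Case 2: some eigenvalue has modulus different from 1**

We first count the orbit points that a polynomial of given degree can control.

▶ **Lemma 1.** Let $M\geqslant1$ and $k\geqslant rM^{1/r}$ be integers. If $\{x_n:n<M\}$ and $\{y_n:n<M\}$ are disjoint, then the $2M$ vectors $\Psi_{2k+1}(x_n)$ and $\Psi_{2k+1}(y_n)$, for $n<M$, are linearly independent.

**Proof.** Let $H$ be the dimension of the span of all the $\Psi_k(x_n)$. These vectors form an orbit of $\Psi_k(A)$, so the first $H$ of them are independent. Moreover, $H$ is the dimension of the space of sequences $(f(x_n))_n$ with $f\in\mathbb C[v]$ of degree at most $k$.

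As $X$ is cyclic, linear forms give all solutions of the recurrence defined by the characteristic polynomial. These include $\alpha_1^n,\dots,\alpha_b^n$ for $b$ multiplicatively independent eigenvalues, and $n\beta^n$ if an eigenvalue $\beta$ is repeated. The monomials in these $r$ sequences are distinct sequences of the form $n^j\xi^n$, hence are linearly independent. Taking all exponents at most $k/r$ gives $H\geqslant(k/r)^r\geqslant M$.

There are therefore Lagrange polynomials $L_0,\dots,L_{M-1}$ of degree at most $k$ for the points $x_n$, and likewise for the points $y_n$.

Fix $j<M$. If every $L_n$ vanishes at $y_j$, let $f=1-\sum_nL_n$. Otherwise choose $n$ with $L_n(y_j)\neq0$, and let $f$ be $L_n$ times an affine function vanishing at $x_n$ but not at $y_j$. In both cases $f$ vanishes at $x_0,\dots,x_{M-1}$ and not at $y_j$. Its product with the Lagrange polynomial of $y_j$ has degree at most $2k+1$ and vanishes at all the $2M$ points except $y_j$. The points $x_j$ are treated symmetrically. ◀

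Suppose $A$ has an eigenvalue $\alpha$ with $|\alpha|>1$. Let $\varphi$ be an associated left-eigenvector with algebraic entries, and put
$$W(v)=|\langle\varphi,v\rangle|^2,\qquad\mu=|\alpha|^2.$$
Then $TW=\mu W$; this is the quadratic eigenvector of [7]. It is a sum of two real squares and is nonzero on cyclic vectors. We combine a power of $W$ with a discounted sum (1), the classical device of converse Lyapunov theory.

▶ **Lemma 2.** Let $f\in\mathbb R[v]$ have degree at most $k$. Let $m\geqslant1$ be an integer such that $\lambda_0=\mu^m$ exceeds the spectral radius of $\Psi_{2k}(A)$, and put $q=R_{\lambda_0}f^2$. If
$$\frac{q(X)}{W(X)^m}<\frac{q(Y)}{W(Y)^m},\tag{2}$$
then a sub-eigenvector of degree at most $2\max(k,m)$ separates $X$ from $Y$.

**Proof.** Choose $\theta$ strictly between the two sides of (2). It is positive by (1). Choose a rational $\lambda<\lambda_0$ close to $\lambda_0$ that is not an eigenvalue of $\Psi_{2\max(k,m)}(A)$. By continuity, $p=R_\lambda f^2-\theta W^m$ satisfies $p(X)<0<p(Y)$. Moreover,
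$$\lambda p-Tp=f^2+\theta(\lambda_0-\lambda)W^m$$
is a sum of squares of real polynomials of degree at most $\max(k,m)$. Replace these by close rational polynomials, and apply $R_\lambda$ to the sum of their squares. The result is a sub-eigenvector, and the two strict inequalities persist. ◀

▶ **Theorem 1.** Let $A$ be invertible with an eigenvalue of modulus different from $1$. Let $X,Y$ be cyclic, with $Y$ unreachable. Then a sub-eigenvector of degree $O(h^{1/r})$ separates $X$ from $Y$.

**Proof.** We enlarge $h$ so that it also bounds $h(X)$, and prove the result with constants depending only on $A$.

If $\lambda p-T^{-1}p=\sigma$, then $\lambda^{-1}(-p)-T(-p)=\lambda^{-1}T\sigma$. So a solution $p$ for $(A^{-1},Y,X)$ gives the solution $-p$ for $(A,X,Y)$. We may therefore assume that there is an eigenvalue with $|\alpha|>1$.

If $W(Y)<W(X)$, Lemma 2 applies with $f=1$, $k=0$ and $m=1$. Otherwise $Y\neq A^{-n}X$ for all $n\geqslant1$, so the orbits of $X$ and $Y$ are disjoint. By Liouville's inequality, there is an integer $J$ with
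$$h\leqslant J=O(h),\qquad W(Y)\leqslant\mu^JW(X).$$
By Lemma 1, there is $k=O(h^{1/r})$ for which the $4J$ vectors $\Psi_k(x_n)$, $n<3J$, and $\Psi_k(y_j)$, $j<J$, are independent.

Fix $C\geqslant1$, depending only on $A$, with two properties. First, for all $n\geqslant0$, the Euclidean norms and common denominators of $\Psi_k(x_n)$ and $\Psi_k(y_n)$ are at most $e^{Ck\max(n,J)}$. Second, the spectral radius of $\Psi_{2k}(A)$ is at most $e^{2Ck}$.

We now construct an auxiliary polynomial by a determinant estimate, as is usual in transcendence proofs [17]. Let $\eta_j$ be the distance from $\Psi_k(y_j)$ to the span of the $\Psi_k(x_n)$, $n<3J$. Let $\mathrm{vol}$ be the $4J$-dimensional volume spanned by our vectors. Independent integer vectors span a volume at least $1$. Together with Gram-Schmidt orthogonalization, this gives
$$e^{-4CkJ^2}\leqslant\mathrm{vol}\leqslant e^{3CkJ^2}\prod_{j<J}\eta_j.$$
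Thus $\eta_j\geqslant e^{-7CkJ}$ for some $j<J$. Equivalently, there is a real polynomial $f$ of degree at most $k$, with coefficient vector of norm $1$, such that
$$f(x_n)=0\quad(n<3J),\qquad|f(y_j)|\geqslant e^{-7CkJ}.$$

Take the least $m$ with $\lambda_0=\mu^m>e^{20Ck}$. Then $m=O(k)$. By (1), $q=R_{\lambda_0}f^2$ satisfies
$$q(X)\leqslant\sum_{n\geqslant3J}\lambda_0^{-n-1}e^{2Ckn}\leqslant\lambda_0^{-3J}e^{6CkJ},\qquad q(Y)\geqslant\lambda_0^{-J}e^{-14CkJ}.$$
Hence $q(Y)>\lambda_0^Jq(X)\geqslant(W(Y)/W(X))^mq(X)$, and Lemma 2 applies. ◀

**Case 3: all eigenvalues have modulus 1 and one is repeated**

Here we take $\lambda=1$. As in [7], a generalized eigenvector counts the iterations.

Let $K(v)=\det(v,Av,\dots,A^{d-1}v)$. This polynomial is nonzero exactly at cyclic vectors, and $TK^2=K^2$ because $\det A=\pm1$.

Let $\beta$ be a repeated eigenvalue. Choose row vectors $\varphi_0\neq0$ and $\varphi_1$ over $\mathbb Q(\beta)$ with
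$$\varphi_0A=\beta\varphi_0,\qquad\varphi_1A=\beta(\varphi_1+\varphi_0).$$
Define the *clock* $t(v)$ as the average of the Galois conjugates of $\langle\varphi_1,v\rangle/\langle\varphi_0,v\rangle$, shifted by a constant so that $t(X)=0$. Then $Tt=t+1$. The kernel of a conjugate of $\varphi_0$ contains no cyclic vector, so each denominator divides $K$. Therefore $Kt\in\mathbb Q[v]$.

▶ **Theorem 2.** Let all eigenvalues of $A$ have modulus $1$, one of them being repeated. Let $X,Y$ be cyclic, with $Y$ unreachable. Then a sub-eigenvector of degree $O(1+|t(Y)|)\leqslant2^{O(h)}$ separates $X$ from $Y$.

**Proof.** Put $\tau=t(Y)$. It is a rational of height $O(h)$, so $|\tau|\leqslant2^{O(h)}$.

It suffices to find a rational polynomial $p$ in $t$ and $v$, of degree $O(1+|\tau|)$, such that $p(X)=0<p(Y)$ and $p-Tp$ is a sum of squares of polynomials of the same kind. Indeed, $K^{2M}p$ is then the required sub-eigenvector for a suitable $M=O(1+|\tau|)$.

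Let $\Delta$ be the forward difference operator. For $g\in\mathbb Q[x]$, let $\Sigma g$ be the polynomial with $\Delta\Sigma g=g$ and $(\Sigma g)(0)=0$.

*(a) $\tau<0$.* Take $p=-t$.

*(b) $\tau>0$ is not an integer.* Let $m=\lceil\tau\rceil$, and consider the discrete Chebyshev polynomial
$$\rho_s(x)=m!\,\Delta^m\left[\binom xm\binom{x-s}m\right].$$
For integers $s>m$, its norm is given by [15, §2.8]:
$$(\Sigma\rho_s^2)(s)=\sum_{x=0}^{s-1}\rho_s(x)^2=\frac{s(s^2-1^2)\cdots(s^2-m^2)}{2m+1}.$$
The first and last expressions are polynomials in $s$, so they also agree at $s=\tau$. There, exactly one factor is negative. Thus $p=-(\Sigma\rho_\tau^2)(t)$ satisfies $p(X)=0<p(Y)$ and $p-Tp=\rho_\tau(t)^2$.

*(c) $\tau=n\in\mathbb N$.* Write $A=SU$ with $S$ semisimple, $U$ unipotent, both rational and commuting. The entries of $U^s$ are rational polynomials in $s$. The map $u(v)=U^{-t(v)}v$ satisfies $Tu=Su$.

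The quadratic forms preserved by $S$ make up a rational subspace, which contains a positive definite form. It therefore contains a rational positive definite form $\|\cdot\|^2$, and this is a sum of squares of rational linear forms.

Let $\rho(x)=\prod_{i=1}^n(1-x^2/i^2)$ and $\rho_+(x)=\rho(x+1)$. Put
$$q_j=\rho(t-j)^2\,\|u-S^jX\|^2,\qquad p=\sum_{j=0}^nq_j-2\left(\|u\|^2+\|X\|^2\right)(\Sigma\rho_+^2)(t).$$
We have $Tq_j=q_{j-1}$, and $\|u\|^2$ is invariant. The parallelogram law gives
$$p-Tp=q_n+\rho_+(t)^2\,\|u+S^{-1}X\|^2.$$
Finally, $\Sigma\rho_+^2$ vanishes at $0$ and at $n$. Hence $p(X)=0$ and $p(Y)=\|U^{-n}Y-S^nX\|^2$, which is positive because $Y\neq A^nX$. ◀

**Example.** The instance $x\mapsto x+2$, $X=0$, $Y=5$ is given a certificate of index $3$ in [7]. Here $\tau=5/2$. Up to a constant and a positive factor, case (b) gives
$$p(x)=-25y^7+1358y^5-20461y^3+61716y,\qquad y=2x-5.$$
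We have $p(0)=-41580$ and $p(5)=41580$, and
$$p(x)-p(x+2)=28(5w^3-47w)^2,\qquad w=2x-3.$$

**Remark.** The restriction to the span of the orbit is needed. Take $A(x,y,z)=(x+y+z/2,\,y+z,\,z)$, $X=(0,1,0)$ and $Y=(1/2,1,0)$. Suppose that $Tp\leqslant\lambda p$ on $\mathbb R^3$ and $p(X)\leqslant0\leqslant p(Y)$.

If $\lambda>1$, orbits grow polynomially and so $p\geqslant0$. Then $p$ vanishes on the orbit of $X$, hence on the line through $X$ and $Y$. The case $\lambda<1$ is symmetric. If $\lambda=1$, apply $A^n$ to $(x,y,-2y/n+2a/n^2)$ and let $n\to\infty$. This gives $p(x,y,0)\geqslant p(x+a,-y,0)$ for all $a$, and two such steps give $p(X)\geqslant p(Y)$. In no case does $p$ separate $X$ from $Y$.

**Case 4: all eigenvalues have modulus 1 and are simple**

This case follows from [9] and classical invariant theory.

▶ **Theorem 3.** Let all eigenvalues of $A$ be simple and of modulus $1$. If $Y$ is certifiable, then a rational polynomial $p$ of degree $O(1)$ with $Tp=p$ separates $X$ from $Y$.

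**Proof.** The closure $G$ of $\{A^n:n\geqslant0\}$ is a compact group, and $GX$ is semialgebraic. We have $Y\notin GX$ by the argument of [9]. Otherwise a certificate of index $0$ would contain the forward orbit of $X$ and miss the backward orbit of $Y$. Both are dense in $GX$, and two disjoint semialgebraic subsets cannot both be dense.

The real polynomial invariants of a compact linear group form a finitely generated algebra and separate its orbits [12, Ch. 3, §4]. The equation $Tf=f$ is rational, so the generators can be chosen rational. One of them has $f(X)\neq f(Y)$, and we take $p=\pm(f-f(X))$. ◀

### 3.2 Lower bounds for all inductive certificates

We return to an arbitrary $A$ with cyclic vector $X$. Let $e$ be the order of the torsion subgroup of the group generated by the nonzero eigenvalues. Put $B=A_1^e$, and now let $B=SU$ be its semisimple-unipotent decomposition. The eigenvalues of $B$ generate a free abelian group, with basis $\gamma=(\gamma_1,\dots,\gamma_b)$. For $a\in\mathbb Z^b$ we write $z^a=\prod_iz_i^{a_i}$, and for $n\in\mathbb Z$ we write $\gamma^n=(\gamma_1^n,\dots,\gamma_b^n)$.

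For $z\in(\mathbb C^*)^b$, let $S(z)$ act by $z^a$ on the $\gamma^a$-eigenspace of $S$. The exponents $a$ that occur generate $\mathbb Z^b$, and the powers of $\gamma$ are Zariski dense in $(\mathbb C^*)^b$. So $z\mapsto S(z)$ is an isomorphism onto the Zariski closure of the group generated by $S$. This closure is a torus defined over $\mathbb Q$, whose elements commute with $A_1$. Define $\Phi(z,s)=S(z)U^sx_\nu$. Then
$$\Phi(\gamma^n,n)=x_{\nu+en}\quad(n\in\mathbb N),\qquad B\,\Phi(z,s)=\Phi(\gamma z,s+1).$$

▶ **Property 2.** Let $P$ be a semialgebraic set of degree $k\geqslant1$. There is a nonzero function
$$F(z,s)=\sum_{\|a\|_\infty\leqslant Ck}Q_a(s)z^a,$$
where the $Q_a$ are polynomials of degree at most $dk$, constant if $U=I$, with the following property. If $\Phi$ is real and $F$ has no zero on a connected set of parameters, then $\Phi$ maps this set into $P$ or into its complement.

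**Proof.** Let $g_1,\dots,g_l$ describe $P$, and let $F$ be the product of those $g_i\circ\Phi$ that are not identically zero. On such a set, every $g_i\circ\Phi$ has constant sign. ◀

**Hypothesis 1**

We shall choose a target whose backward orbit stays very close to the orbit of $X$. Then $F$ has a zero near many consecutive orbit points. The next lemma limits this. It is a variant of Turán's power sum inequalities [16], in which the sum is compared with its largest term at the same index.

▶ **Lemma 3.** Let $\beta_1,\dots,\beta_m$ be distinct nonzero complex numbers, let $Q_1,\dots,Q_m\in\mathbb C[x]$ have degree less than $\kappa$, and let $D=m\kappa$. Put
$$u(n)=\sum_iQ_i(n)\beta_i^n,\qquad\|Q\|=\max_{x\in\mathbb C,\,|x|\leqslant D+1}|Q(x)|,\qquad\Pi=\min_i\prod_{j\neq i}\frac{|\beta_i-\beta_j|}{2\max(|\beta_i|,|\beta_j|)}.$$
Then for some integer $0\leqslant n<D$,
$$|u(n)|\geqslant64^{-D}\,\Pi^{2\kappa}\max_i\|Q_i\|\,|\beta_i|^n.$$

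**Proof.** Order the $\beta_i$ by nondecreasing modulus. Let $\rho_1\leqslant\dots\leqslant\rho_D$ list the $|\beta_i|$, each $\kappa$ times. Put
$$w(n)=\rho_1\cdots\rho_n,\qquad\Lambda=\max_{0\leqslant n<D}\frac{|u(n)|}{w(n)}.$$
Fix $i$, and let $n_i=\kappa(i-1)$ and $I=\{n_i,\dots,n_i+\kappa-1\}$. The ratio $|\beta_i|^n/w(n)$, for $0\leqslant n<D$, attains its maximum $\omega_i$ at every $n\in I$. We prove that
$$\|Q_i\|\,\omega_i\leqslant64^D\,\Pi^{-2\kappa}\Lambda.\tag{3}$$
The lemma follows by taking an index $n$ at which $\Lambda$ is attained.

*Isolating one term.* Let $E$ be the shift operator, and put
$$L=\prod_{j<i}(1-\beta_jE^{-1})^\kappa\prod_{j>i}(1-\beta_j^{-1}E)^\kappa.$$
For $n\in I$, the value $(Lu)(n)$ involves only $u(0),\dots,u(D-1)$. Expand $L$ into at most $2^D$ terms $\xi E^l$. Each $|\xi|$ is a product of some of $\rho_1,\dots,\rho_{n_i}$, divided by a product of some of $\rho_{n_i+\kappa+1},\dots,\rho_D$. The denominator has $l$ more factors than the numerator.

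No numerator factor exceeds a denominator factor. Cancelling them in pairs, we find for $n\in I$ that $|\xi|\leqslant(\rho_{n+1}\cdots\rho_{n+l})^{-1}$ if $l\geqslant0$, and $|\xi|\leqslant\rho_{n+l+1}\cdots\rho_n$ if $l<0$. In both cases $|\xi|\leqslant w(n)/w(n+l)$. Therefore
$$|(Lu)(n)|\leqslant2^D\Lambda\,w(n)\qquad(n\in I).$$

The operator $L$ annihilates the terms with $j\neq i$. So $(Lu)(n)=R(n)\beta_i^n$ with $R=\psi(\Delta)Q_i$, where $\Delta=E-1$ and
$$\psi(x)=\prod_{j<i}\left(1-\frac{\zeta_j}{1+x}\right)^\kappa\prod_{j>i}\bigl(1-\zeta_j(1+x)\bigr)^\kappa.$$
Here $\zeta_j=\beta_j/\beta_i$ for $j<i$ and $\zeta_j=\beta_i/\beta_j$ for $j>i$, so that $|\zeta_j|\leqslant1$. We obtain $|R|\leqslant2^D\Lambda/\omega_i$ on $I$. Since $\deg R<\kappa$, it follows that $|\Delta^lR(n_i)|\leqslant4^D\Lambda/\omega_i$ for all $l$.

*Recovering $Q_i$.* The numbers $|1-\zeta_j|/2$ are at most $1$ and have product at least $\Pi$, so each is at least $\Pi$. For $|x|\leqslant\Pi/2$ we have $|(1+x)^{\pm1}-1|\leqslant\Pi\leqslant|1-\zeta_j|/2$, and hence $|\psi(x)|\geqslant\Pi^\kappa$. By Cauchy's estimates, the moduli of the first $\kappa$ Taylor coefficients of $1/\psi$ have sum at most $2^\kappa\Pi^{-2\kappa}$. As $Q_i=\psi(\Delta)^{-1}R$ and $\Delta^\kappa R=0$,
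$$|\Delta^lQ_i(n_i)|\leqslant8^D\,\Pi^{-2\kappa}\Lambda/\omega_i.$$
Finally, use Newton's formula $Q_i(x)=\sum_{l<\kappa}\Delta^lQ_i(n_i)\binom{x-n_i}l$. For $|x|\leqslant D+1$, the $l$-th binomial has modulus at most $2^{2D+l}$. These bounds have sum at most $8^D$, which proves (3). ◀

▶ **Property 3.** Assume Hypothesis 1. Consider a continuous path of parameters that starts at $(\mathbf 1,0)$, stays within distance $\varepsilon\in(0,1]$ of it, and on which $\Phi$ is real. Let $X'$ be the image of its endpoint. Then every inductive certificate of index $N$ and degree $k$ for $Y=B^MX'$ satisfies
$$\min\bigl(M-N,\ \log(1/\varepsilon)\bigr)=O(k^r).$$

**Proof.** Let $P$ be the certificate set and take $F$ from Property 2. We apply Lemma 3 to
$$u(n)=F(\gamma^{N+n},N+n)=\sum_a\tilde Q_a(n)(\gamma^a)^n,\qquad\tilde Q_a(x)=(\gamma^a)^NQ_a(N+x).$$
There are $m=O(k^b)$ bases $\gamma^a$, all distinct. We take $\kappa=1$ if $U=I$ and $\kappa=dk+1$ otherwise, so that $D=O(k^r)$.

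We first bound $\Pi$. Some $\gamma_i$ has modulus different from $1$. So for each $a$, only $O(k^{b-1})$ of the exponents $a'\neq a$ satisfy $1/2\leqslant|\gamma^{a'-a}|\leqslant2$. By Liouville's inequality, each of these contributes a factor at least $\exp(-O(k))$. Every other exponent contributes at least $1/4$. Thus $\Pi\geqslant\exp(-O(k^b))$. Lemma 3 now gives $n<D$ with
$$|u(n)|\geqslant\exp(-O(k^r))\,Z,\qquad Z=\max_a\|\tilde Q_a\|\,|\gamma^a|^n>0.\tag{4}$$

We may assume that $M-N\geqslant D$ and $\varepsilon\leqslant1/(2k)$, since otherwise the claim holds. Then $B^{N+n}x_\nu\in P$, while $B^{N+n}X'\notin P$ because this point later reaches $Y$. By Property 2, there is a point $(z,s)$ of the path with
$$F(\gamma^{N+n}z,\,N+n+s)=0.$$
We have $|z^a-1|=O(k\varepsilon)$, and $|\tilde Q_a(n+s)-\tilde Q_a(n)|\leqslant\varepsilon\|\tilde Q_a\|$ by Cauchy's estimate. Therefore
$$|u(n)|=\Bigl|\sum_a\bigl(\tilde Q_a(n)-\tilde Q_a(n+s)z^a\bigr)(\gamma^a)^n\Bigr|=O(k^{b+1}\varepsilon)\,Z.$$
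Comparison with (4) gives $\log(1/\varepsilon)=O(k^r)$. ◀

▶ **Theorem 4.** Let $X$ be cyclic and assume Hypothesis 1. For every large $h$, there is an unreachable $Y\in\mathbb Q^d$ of height at most $h$ whose inductive certificates, of index $N$ and degree $k$, all satisfy $N+k^r\geqslant ch$.

**Proof.** A connected linear algebraic group over $\mathbb Q$ is unirational over $\mathbb Q$ [4, Theorem 18.2]. We apply this to the torus $\{S(z)\}$, which has dimension $b\geqslant1$. Restricting a parametrization to a suitable rational line and translating, we get a nonconstant rational curve $g$ in the torus, defined over $\mathbb Q$, with $g(0)=I$. For large $M$, put
$$X'=g(2^{-M})x_\nu,\qquad Y=B^MX'.$$
Then $h(Y)=O(M)$. Also $X'\neq x_\nu$, since $g(2^{-M})\neq I$ commutes with $A_1$ and $x_\nu$ is cyclic for $A_1$.

Suppose $Y$ were reachable. As $Y\in V_1$, we would have $X'=A_1^jx_\nu$ for some integer $j\neq0$. Let $\varphi$ be a left-eigenvector of $A_1$ for an eigenvalue $\alpha$ with $|\alpha|\neq1$. Then $|\langle\varphi,X'\rangle/\langle\varphi,x_\nu\rangle|=|\alpha|^j$ is bounded away from $1$. This is impossible for large $M$, since $X'\to x_\nu$.

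Property 3 applies to the path given by $g$ on $[0,2^{-M}]$, with $\varepsilon=O(2^{-M})$. It yields $N+k^r=\Omega(M)$. Take $M$ to be the integer part of a small constant multiple of $h$. ◀

**Hypothesis 2**

Here we make the density argument of Theorem 3 quantitative.

▶ **Theorem 5.** Let $X$ be cyclic and assume Hypothesis 2. For every large $h$, there is an unreachable $Y\in\mathbb Q^d$ of height at most $h$ whose inductive certificates, of index $N$ and degree $k$, all satisfy $N+k\geqslant2^{ch}$.

**Proof.** For an integer $M\geqslant2$, put $\tau=M+1/(2e)$ and $Y=U^\tau x_\nu=\Phi(\mathbf1,\tau)$. Its height is $O(\log M)$. The clock of $A_1$, normalized at $x_\nu$, takes the value $e\tau\notin\mathbb Z$ at $Y$. So $Y$ is unreachable.

Let $(N,P)$ be an inductive certificate of degree $k$, and take $F$ from Property 2. Let $\mathbb T^b$ be the set of $z$ whose coordinates have modulus $1$. The powers of $\gamma$ are dense in $\mathbb T^b$ by Kronecker's theorem, so $\Phi$ is real on $\mathbb T^b\times\mathbb R$.

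For $L>0$, let $Z>0$ be the maximum of $|F|$ on $\mathbb T^b\times[N,N+L]$. By the inequalities of Bernstein and Markov [5, §5.1], the angular derivatives of $F$ are $O(kZ)$ on this set, and its derivative in $s$ is $O(k^2Z/L)$. Near a point where the maximum is attained, $F$ therefore has no zero on a box $\mathcal C\times I$. Here $\mathcal C$ is a product of arcs of length $c_1/k$, and $I\subseteq[N,N+L]$ is an interval of length $c_1L/k^2$.

We claim that, for some integer constant $C_1$, any $(2k)^{C_1}$ consecutive powers of $\gamma$ meet $\mathcal C$. This is trivial if $b=0$. Otherwise, Baker's theorem [3] gives $|\gamma^a-1|\geqslant(2\|a\|_\infty)^{-C_0}$ for all nonzero $a\in\mathbb Z^b$. By the Erdős-Turán-Koksma inequality [8, Theorem 1.21], the discrepancy of $L'$ consecutive powers is, for every integer $H\geqslant1$,
$$O\Bigl(\frac1H+\sum_{0<\|a\|_\infty\leqslant H}\frac1{L'\,|\gamma^a-1|}\Bigr)=O\Bigl(\frac1H+\frac{H^{b+C_0}}{L'}\Bigr).$$
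Take $H$ to be a large multiple of $k^b$, and $L'=(2k)^{C_1}$ with $C_1$ large. The discrepancy is then smaller than the normalized measure of $\mathcal C$, which proves the claim.

Choose $L=(2k)^{C_2}$ so that $I$ has length at least $(2k)^{C_1}+1$, and suppose that $N+L\leqslant M$. The box then contains a point $(\gamma^n,n)$ with $n\geqslant N$, whose image $x_{\nu+en}$ is in $P$. It also contains a point $(\gamma^{-j},\tau-j)$ with $j\geqslant0$, whose image $B^{-j}Y$ is not in $P$. This contradicts Property 2.

Hence $N+(2k)^{C_2}>M$. Take $M=\lfloor2^{c_2h}\rfloor$ with $c_2$ small. ◀

We can now collect the results. Let $\delta(h)$ be the least $k$ such that every certifiable rational target of height at most $h$ has an inductive certificate of index $0$ and degree at most $k$. Define $\delta^*(h)$ in the same way, with a single separating sub-eigenvector as the certificate.

▶ **Theorem 6.** Fix $A\in\mathcal M_d(\mathbb Q)$ and a cyclic vector $X\in\mathbb Q^d$. A target $Y\in\mathbb Q^d$ is certifiable if and only if a sub-eigenvector separates $X$ from $Y$. As $h\to\infty$, both $\delta(h)$ and $\delta^*(h)$ are

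- $\Theta(h^{1/r})$ under Hypothesis 1;
- $2^{\Theta(h)}$ under Hypothesis 2;
- $O(1)$ under Hypothesis 3.

**Proof.** A separating sub-eigenvector gives a certificate of index $0$, so $\delta\leqslant\delta^*$.

Let $Y$ be certifiable, hence unreachable. If $Y\in V_1$, it is also certifiable for $(A_1,x_\nu)$: intersect a certificate of index $0$ with $V_1$. Property 1 and Theorems 1 to 3 thus give a separating sub-eigenvector, together with the upper bounds.

Under Hypotheses 1 and 2, these constructions use only that $Y$ is unreachable. The targets of Theorems 4 and 5 are therefore certifiable, and setting $N=0$ gives the lower bounds. ◀

### 3.3 The integer Orbit Problem

The hard targets of Theorem 4 may have large denominators. When the eigenvalues satisfy no multiplicative relation, denominators can be avoided.

▶ **Theorem 7.** Let $A\in\mathcal M_d(\mathbb Z)$, and let $X\in\mathbb Z^d$ be cyclic.

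1. For every unreachable $Y\in\mathbb Z^d$, a sub-eigenvector separates $X$ from $Y$.
2. Suppose $A$ has $d$ nonzero, multiplicatively independent eigenvalues. Then Theorem 4 holds with $r=d$ and $Y\in\mathbb Z^d$. In particular, the worst-case degree at index $0$, over integer targets of height at most $h$, is $\Theta(h^{1/d})$.

**Proof.** 1. Only Hypothesis 3 remains to be treated. As observed in [7], Kronecker's theorem on algebraic integers then shows that the nonzero eigenvalues are roots of unity. The orbit is finite and is itself a certificate, so Theorem 6 applies.

2. Independence excludes $\det A=\pm1$. So $|\det A|\geqslant2$, and Hypothesis 1 holds with $r=d$. We have $\nu=0$, $B=A$ and $U=I$, and we take $\gamma$ to be the tuple of eigenvalues. Since $X$ is cyclic, $z\mapsto S(z)X$ is the restriction of a linear automorphism of $\mathbb C^d$.

The lattice $A^{-M}\mathbb Z^d$ has covolume at most $2^{-M}$. By Minkowski's theorem, it contains a vector $w\neq0$ with $\|w\|_\infty\leqslant2^{-M/d}$. Put $X'=X+w$ and $Y=A^MX'$. Then $Y$ is an integer vector of height $O(M)$. It is unreachable for large $M$, as in the proof of Theorem 4.

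For large $M$, the segment from $X$ to $X'$ is the image of a path as in Property 3, with $\varepsilon=O(2^{-M/d})$. Hence $N+k^d=\Omega(M)$. The upper bound comes from Theorem 6. ◀

**Example.** For $A=(2)$, $X=1$ and $Y=2^M+1$, the least degree of an inductive certificate of index $0$ is $\Theta(M)$. For
$$A=\mathrm{diag}(2,3,5),\qquad X=(1,1,1),\qquad Y=(2^M+1,\,3^M,\,5^M),$$
it is $\Theta(M^{1/3})$. Both claims follow from Theorem 1 and from Property 3 with $\varepsilon=2^{-M}$. In both cases, the elevation that carries the certificate has dimension $\Theta(M)$, the order of the index it replaces.

## 4 Conclusion and future work

Once the eigenvector equation is relaxed by a sum of squares, the certificate index is no longer needed. In the span of the orbit, one rational inequality excludes every target that an inductive semialgebraic invariant excludes. When some eigenvalue has modulus other than $0$ and $1$, degree $k$ replaces on the order of $k^r$ unrollings, and no inductive certificate does better in the worst case.

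Our constants depend on $A$ and $X$, and it would be useful to make this dependence explicit. Under Hypothesis 2, the upper and lower bounds match only up to the constant in the exponent. Finally, the lower bound for integer targets assumes multiplicatively independent eigenvalues. Other integer systems may have few integer points on the Zariski closure of the orbit, and their worst-case degree remains to be determined.
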